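\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Parallelizing Boosting: A Lower Bound Without Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best known lower bound for parallel boosting says nothing about algorithms with $\exp(\Omega(d))$ rounds or $\exp(\exp(\Omega(d)))$ queries per round, where $d$ is the VC-dimension of the weak hypotheses. We prove a lower bound with neither exception, and give algorithms showing that it has the right form. As the sample size $m$ grows, the number of rounds needed to boost an advantage $\gamma$ passes from about $\gamma^{-2}\ln m$ to $\gamma^{-1}\ln m$. Making $t$ queries per round saves only a factor of about $1+\ln(t)/d$.
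\end{abstract}

\section{Introduction}
A boosting algorithm builds an accurate classifier from many inaccurate ones. AdaBoost~\cite{FS} obtains these one at a time, since the data weighting for each call to the base learner depends on all earlier answers. When calls are expensive, one would like to issue many of them at once. Karbasi and Larsen~\cite{KL} showed that a large saving in rounds costs exponentially many calls. Their bound was strengthened by Lyu, Wu and Yang~\cite{LWY}, and then by da Cunha, H{\o}gsgaard and Larsen~\cite{CHL}.

These results need the VC-dimension of the base classifiers to grow with the other parameters. If the dimension is fixed and the amount of data increases, they do not even rule out a constant number of rounds with a constant number of calls. We remove this limitation, and find that the trade-off beyond it differs from the known one.

\paragraph{Weak to Strong Learning.}
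We use the model of~\cite{KL}. Let $c:\cX\to\{-1,1\}$ be an unknown concept, and let $\cL_D(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$. A \emph{$\gamma$-weak learner} for $c$ with hypothesis set $\cH$ is a map $\cW$ taking each distribution $D$ over $\cX$ to some $h\in\cH$ with $\cL_D(h)\le 1/2-\gamma$. We call any such $h$ \emph{valid} for $D$. With $\cor_D(h)=\E_{x\sim D}[c(x)h(x)]$, validity means $\cor_D(h)\ge2\gamma$.

A \emph{weak-to-strong learner} $\cA$ receives a sample $S\sim\cD^m$, its labels, the advantage $\gamma$ and a bound $d$ on the VC-dimension of $\cH$. It is not given $\cH$. It may query $\cW$ with arbitrary distributions supported on $S$, and then outputs a classifier $\cA_{S,c(S),\cW}$. The learner may be randomized and computationally unbounded, and its output need not be a vote.

\paragraph{Parallel Weak to Strong Learning.}
The learner has \emph{parallel complexity} $(p,t)$ if it makes at most $p$ rounds of at most $t$ queries, with no query depending on an answer from its own round. The strongest lower bound so far is~\cite[Theorem 1.2]{CHL}. It says that expected error $m^{-0.01}$ requires
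\begin{equation}\label{eq:old}
p\Big(1+\frac{\ln t}{d}\Big)=\Omega\Big(\frac{\ln m}{\gamma^2}\Big),
\qquad\text{unless}\quad p\ge\exp(\Omega(d))\quad\text{or}\quad t\ge\exp(\exp(\Omega(d))).
\end{equation}
Both exceptions already appear in the main theorem of~\cite{KL}. The second is singled out in~\cite{CHL} as matching no known algorithm. To state our bound, define for $b>0$ the rate
\[
\kappa_b=\min\big\{\gamma,\ \gamma^{2-b/d}\,m^{b/2^d}\big\}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $d\ge C$, $0<\gamma\le1/64$ and $m,p,t\ge1$, and let $\cA$ have parallel complexity $(p,t)$. Then there are a finite domain, a distribution $\cD$, a concept $c$ and a $\gamma$-weak learner $\cW$ for $c$, with a hypothesis set of VC-dimension at most $d$, such that
\[
\E_{S,\cA}\big[\cL_\cD(\cA_{S,c(S),\cW})\big]\ \ge\ \frac1{16}\exp\Big(-C\,\kappa_{36}\;p\Big(1+\frac{\ln t}{d}\Big)\Big).
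\]
\end{theorem}

For $m$ above a universal constant, expected error $m^{-0.01}$ therefore requires
\begin{equation}\label{eq:new}
p\Big(1+\frac{\ln t}{d}\Big)=\Omega\Big(\frac{\ln m}{\kappa_{36}}\Big).
\end{equation}
This contains~\eqref{eq:old}. Indeed, if $p$ and $\ln t$ are at most $e^{d/4}$, then~\eqref{eq:new} forces $\gamma^{-1}\ln m=O(2^d)$, and hence $\kappa_{36}=O(\gamma^2)$.

There are three new consequences. First, $\kappa_{36}\le\gamma$, so $p(1+\ln(t)/d)=\Omega(\gamma^{-1}\ln m)$ however large $m$ is compared to $d$. In particular, a constant number of rounds needs $m^{\Omega(d/\gamma)}$ queries, and no algorithm can match the doubly exponential exception in~\eqref{eq:old}.

Second, if $\ln m\le(2^d/d)\ln(1/\gamma)$, then the right-hand side of~\eqref{eq:new} is $\Omega(\gamma^{-2+72/d}\ln m)$. A nearly quadratic dependence on $1/\gamma$ is thus forced already by classes of large constant dimension.

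Third, take $t=1$ and $\gamma$ below a universal constant. A learner with $\gamma^{-3/2}$ queries and expected error $1/20$ must have $\kappa_{36}=\Omega(\gamma^{3/2})$, that is, $m\ge\gamma^{-\Omega(2^d)}$. Alon, Gonen, Hazan and Moran~\cite{AGHM} boost with $\tilde O(1/\gamma)$ queries from $\gamma^{-O(2^d)}$ samples. In the present model, a sample of this size is unavoidable.

\paragraph{Parallel Boosting Algorithms.}
Both correction factors in $\kappa_b$, as well as the cap at $\gamma$, reflect real speed-ups.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $d\ge1$, $0<\gamma\le1/64$ and $m\ge(d/\gamma)^C$. Let $t\ge1$, and if $d<\ln(1/\gamma)$ assume that $t\le e^d$ or $t\ge\gamma^{-Cd}$. Then some weak-to-strong learner has parallel complexity $(p,t)$ with
\[
p=O\Big(1+\frac{\ln m}{\kappa_{1/3200}\,(1+\ln(t)/d)}\Big)
\]
and has expected error at most $m^{-0.99}$ for every $\cD$, every $c$, and every $\gamma$-weak learner for $c$ whose hypothesis set has VC-dimension at most $d$.
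\end{theorem}

For the excluded values of $t$, the algorithm for $t=1$ is within a factor $O(\ln(1/\gamma))$ of this bound. Otherwise, Theorem~\ref{thm:upper} and~\eqref{eq:new} differ only in constant factors and in the constant $b$. They agree up to constant factors when $d\ge\ln(1/\gamma)$ and $\ln m\le2^d$, which is the range previously understood. They also agree when $\ln m\ge3200\cdot2^d\ln(1/\gamma)$. So for fixed $d\ge C$, fixed $\gamma$ and all sufficiently large $m$, the optimal number of rounds for error $m^{-0.01}$, with $t$ as in Theorem~\ref{thm:upper}, is
\[
p=\Theta\Big(1+\frac{\ln m}{\gamma\,(1+\ln(t)/d)}\Big),
\]
with universal constants. In particular, the exceptions in~\eqref{eq:old} cannot be deleted without changing the rate.

\paragraph{Previous Bounds for Parallelizing Boosting.}
Freund~\cite{Freund} proved that error $\eps$ needs $\Omega(\gamma^{-2}\ln(1/\eps))$ calls. Long and Servedio~\cite{LS} proved a corresponding bound on rounds, for boosters whose queries are obtained by filtering. Neither result keeps the VC-dimension bounded.

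The bound of~\cite{KL} gives $p=\Omega(\gamma^{-1}\ln m)$ or $p\ln(tp)=\Omega(d\gamma^{-2}\ln m)$, subject to the two exceptions. Lyu et al.~\cite{LWY} obtained the quadratic dependence of $p$ on $1/\gamma$. For constant error and $p=O(\gamma^{-2})$ they also give a trade-off of the form $p\ln t=\Omega(d\gamma^{-2})$, which they present as free of the doubly exponential term. It does not grow with $m$, and by Theorem~\ref{thm:upper} it cannot hold for fixed $d$ as $\gamma\to0$. On the algorithmic side, \cite{CHL} achieves essentially $p\ln t=O(d\gamma^{-2}\ln m)$. Theorem~\ref{thm:upper} improves this by a factor of up to $1/\gamma$, although with error $m^{-0.99}$ in place of their near-optimal error.

For $t=1$ and very large $m$, the upper bound $O(\gamma^{-1}\ln m)$ is due to Alon et al.~\cite{AGHM}. They also prove a lower bound of $\tilde\Omega_d(\gamma^{-2+2/(d+1)})$ calls for boosters that output a weighted majority, whereas Theorem~\ref{thm:main} allows any output. Recent work studies the sample complexity of boosting simple classes~\cite{CLZ}, and saves calls when the concept class is closed under XOR~\cite{PT}. We credit the techniques we borrow where they are used.

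\section{Impossibility of Parallelization Without Exceptions}
This section proves Theorem~\ref{thm:main}. We describe a random instance, explain its design, and then analyse it. Throughout, $d$ exceeds a sufficiently large constant.

\paragraph{Basic Setup.}
Let $\cD$ be uniform on a domain $\cX$ of $n=2m$ points, and set
\[
s=\lfloor d/8\rfloor,\qquad \beta=16\gamma,\qquad
\rho=\max\big\{\beta,\ 2^{-13}\gamma^{8/d}m^{-36/2^d}\big\},\qquad
N=\Big\lceil4p\Big(1+\frac{5\ln t}{s}\Big)\Big\rceil.
\]
Put $\theta=\beta^2/\rho$ and $\eta=e^{-4N\theta}/8$. Then $\gamma^2\le\theta\le1/4$ and $\theta\le2^{21}\kappa_{36}$. It therefore suffices to find an instance on which $\cA$ has expected error at least $\eta/2$.

\paragraph{Hard Concept Distribution.}
The concept $c$ is uniform in $\{-1,1\}^\cX$. The weak learner releases information about it through \emph{partial hypotheses} $g:\cX\to\{-1,0,1\}$. Such a $g$ has two \emph{completions}, obtained by replacing all its zeros by $1$ or all by $-1$. Since $g$ is their average, one of them is valid for $D$ whenever $\cor_D(g)\ge2\gamma$.

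A \emph{hint} is a random partial hypothesis whose values are independent given $c$, with
\[
\Pr[g(x)=c(x)]=\frac{\rho+\beta}2,\qquad \Pr[g(x)=-c(x)]=\frac{\rho-\beta}2,\qquad \Pr[g(x)=0]=1-\rho.
\]
A \emph{decoy} is defined in the same way with $0$ in place of $\beta$, so it is independent of $c$. All hints and decoys are drawn independently given $c$.

\paragraph{Hard Weak Learner Distribution.}
Let $\cH_0$ consist of the completions of all partial hypotheses with at most $s$ nonzero values. In \emph{stage} $j=1,\dots,N$ we draw a hint $g_j$ and form a set $\cH_j$ as follows.
\begin{itemize}
\item \emph{Sparse case, $\rho>\beta$.} Draw also $M=2s\cdot12^s$ decoys. Let $\cH_j$ consist of the completions of $g_j$ and of these decoys.
\item \emph{Nested case, $\rho=\beta$.} Here hints never contradict $c$. Let $G_j(x)=c(x)$ if $g_i(x)\neq0$ for some $i\le j$, and let $G_j(x)=0$ otherwise. Let $\cH_j$ consist of the two completions of $G_j$. Note that $G_j$ is a function of $g_1,\dots,g_j$.
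\end{itemize}
The hypothesis set $\cH$ is the list $\cH_0,\cH_1,\dots,\cH_N,c$, with each part listed in an order fixed in advance. The weak learner returns the first valid entry. One always exists, because $c$ is on the list.

\paragraph{Intuition.}
The list ending in $c$, the nested sets and the use of random hypotheses for concentrated queries come from~\cite{KL}. Noisy copies of $c$ were used in~\cite{Freund,LS,LWY,CHL}. The earlier parallel constructions bound the VC-dimension by the logarithm of the length of the list. The list can then have only $2^d$ entries, which causes both exceptions.

Our list is much longer, and its dimension is small for a structural reason. To shatter $d$ points, about $2^d$ hypotheses must each be far from constant on those points. Sparse random hypotheses are unlikely to do this, even after a union bound over all $d$-subsets. Sparsity has a price: a hint reveals about $\gamma^2/\rho$ bits per label instead of $\gamma^2$. When $\rho$ drops to $\beta$ the hints can be nested, and then the dimension is small for every $m$ and $N$. At that density, $\cH_0$ answers all concentrated queries, so no decoys are needed.

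\paragraph{Formal Proof.}
Let $F$ be the event that some query of $\cA$ has no valid answer in $\cH_0,\dots,\cH_N$. In the next three lemmas, the randomness is over the instance, the sample and the coins of $\cA$.

\begin{lemma}\label{lem:vc}
If $N\theta\le\ln n$, then $\cH$ shatters a set of $d$ points with probability at most $n^{-d}$.
\end{lemma}

\begin{lemma}\label{lem:err}
$\E[\cL_\cD(\cA_{S,c(S),\cW})]\ge\eta-\Pr[F]$.
\end{lemma}

\begin{lemma}\label{lem:F}
$\Pr[F]\le e^{-6N}$.
\end{lemma}

We first deduce Theorem~\ref{thm:main}. Suppose that $N\theta\le\ln n$. Then $\eta\ge\max\{e^{-N},n^{-4}\}/8$, so $e^{-6N}$ and $n^{-d}$ are both at most $\eta/4$. The instances of VC-dimension at most $d$ thus contribute at least $\eta/2$ to the expected error. One of them has expected error at least $\eta/2$.

If $N\theta>\ln n$, then $\eta\le1/(4n)$ and a simpler instance suffices. Take two points $x_1,x_2$, with mass $1/n$ on $x_2$. Let $\cH$ list the two functions with value $1$ at $x_1$, let $c$ be a random one of them, and let $\cW$ return the first valid entry. With probability at least $1/2$ the sample misses $x_2$, and then the answers do not depend on $c$. The expected error is therefore at least $1/(4n)$. This proves the theorem, and it remains to prove the lemmas.

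\paragraph{The VC-Dimension is Small.}
\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Fix $Y\subseteq\cX$ with $|Y|=d$. Call a labeling of $Y$ \emph{balanced} if each sign occurs at least $d/4$ times. By Hoeffding's inequality there are at least $2^d(1-2e^{-d/8})\ge2^{d-1}+1$ balanced labelings. The set $\cH_0$ produces none of them, and $c$ produces at most one. So if $Y$ is shattered, then $\cH_1,\dots,\cH_N$ produce at least $2^{d-1}$.

In the nested case, the $G_j$ have at most $d+1$ distinct restrictions to $Y$. Since $2(d+1)<2^{d-1}$, the set $Y$ is not shattered.

In the sparse case, a partial hypothesis with a balanced completion has at least $d/4$ nonzero values on $Y$. Shattering $Y$ requires $r=2^{d-2}$ hints or decoys with this property. There are $N(M+1)\le N2^d$ candidates. Their supports are independent, and each has the property with probability at most $2^d\rho^{d/4}$. A union bound over $Y$ and over the $r$ candidates bounds the probability in the lemma by
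\[
n^d\big(N4^d\rho^{d/4}\big)^r.
\]
Using $\ln y\le y$ with $y=n^{1/2^d}$, we get $N\le\gamma^{-2}\ln n\le\gamma^{-2}2^dn^{1/2^d}$. Since $2^d\ge36$, the choice of $\rho$ gives $\rho^{1/4}\le\frac18\gamma^{2/d}n^{-9/2^d}$. Hence
\[
N4^d\rho^{d/4}\le n^{(1-9d)/2^d}\le n^{-8d/2^d}=n^{-2d/r},
\]
and the probability is at most $n^{-d}$.
\end{proof}

\paragraph{Relating $\Pr[F]$ and the Error.}
\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $\hat h$ be the output of $\cA$ if $F$ does not occur, and the constant $1$ otherwise. Queries are supported on $S$, so validity can be tested from $c(S)$. Thus $\hat h$ is a function of $S$, $c(S)$, the coins, the hints and the decoys. It suffices to show that $\E[\cL_\cD(\hat h)]\ge\eta$.

Fix $x\in\cX$, and note that $\Pr[x\notin S]\ge1/2$. Condition on a sample missing $x$, on the coins, on the decoys, and on the values of $c$ and of all hints outside $x$. The label $c(x)$ is still uniform, and $\hat h(x)$ is a function of $z=(g_1(x),\dots,g_N(x))$. Let $\mu_\pm$ be the law of $z$ given $c(x)=\pm1$. By the Cauchy--Schwarz inequality, the probability that $\hat h(x)\neq c(x)$ is at least
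\[
\frac12\sum_z\min\{\mu_+(z),\mu_-(z)\}\ \ge\ \frac14\Big(\sum_z\sqrt{\mu_+(z)\mu_-(z)}\Big)^2
=\frac14\Big(1-\rho+\sqrt{\rho^2-\beta^2}\Big)^{2N}.
\]
As $\sqrt{\rho^2-\beta^2}\ge\rho-\theta$, this is at least $\frac14(1-\theta)^{2N}\ge\frac14e^{-4N\theta}=2\eta$. Averaging over $S$ and $x$ finishes the proof.
\end{proof}

\paragraph{The Event $F$ is Unlikely.}
We now prove Lemma~\ref{lem:F}. Put $q=e^{-s/5}$. Fix $c$, the stages before $j$, and a distribution $D$ with no valid answer in $\cH_0$. We claim that
\begin{equation}\label{eq:stage}
\Pr[\cH_j\text{ contains no valid answer to }D]\le q.
\end{equation}
Let $Y$ consist of the $s$ heaviest points under $D$. Then $D(Y)<2\gamma$, since otherwise the partial hypothesis equal to $c$ on $Y$ and zero elsewhere would have a valid completion in $\cH_0$. Hence $D(x)\le2\gamma/s$ for all $x\notin Y$. We distinguish two cases according to
\[
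V=\rho\sum_{x\notin Y}D(x)^2.
\]

\paragraph{Well-Spread Queries.}
Suppose that $V\le32\gamma^2/s$. This always holds in the nested case, where $V\le16\gamma\cdot2\gamma/s$. The sum $Z=\sum_{x\notin Y}D(x)c(x)g_j(x)$ has mean at least $\beta(1-2\gamma)\ge8\gamma$ and variance at most $V$. Its terms are independent, and each is within $4\gamma/s$ of its mean. Bernstein's inequality gives
\[
\Pr[Z<4\gamma]\le\exp\Big(-\frac{(4\gamma)^2}{2V+\frac23(4\gamma/s)(4\gamma)}\Big)\le e^{-3s/14}\le q.
\]
If $Z\ge4\gamma$, then $\cor_D(g_j)\ge Z-D(Y)\ge2\gamma$. In the nested case we also have $\cor_D(G_j)\ge\cor_D(g_j)$. So~\eqref{eq:stage} holds.

\paragraph{Concentrated Queries.}
Suppose that $V>32\gamma^2/s$, so that we are in the sparse case. Each point contributes at most $4\gamma^2/s^2$ to $V$. We can therefore greedily form $s$ disjoint groups of points outside $Y$, each contributing between $16\gamma^2/s^2$ and $20\gamma^2/s^2$.

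Consider a decoy $g$ and a group with contribution $v$. Let $Z$ be the sum of $D(x)c(x)g(x)$ over the group. It is symmetric, with $\E[Z^2]=v$ and
\[
\E[Z^4]\le3v^2+(2\gamma/s)^2v\le\tfrac{13}4v^2.
\]
The Paley--Zygmund inequality yields $\Pr[Z^2\ge v/4]\ge\frac9{16}\cdot\frac4{13}>\frac16$, and hence $\Pr[Z\ge2\gamma/s]\ge1/12$. The groups are independent. The points in no group independently contribute a nonnegative amount with probability at least $1/2$. Thus $\cor_D(g)\ge2\gamma$ with probability at least $12^{-s}/2$. All $M$ decoys fail with probability at most $e^{-s}\le q$, which proves~\eqref{eq:stage}.

\paragraph{Summary.}
Continue the construction for infinitely many stages, and run $\cA$ against the list $\cH_0,\cH_1,\dots$. Let $\tau_i$ be the largest stage used in the first $i$ rounds, with $\tau_0=0$. This execution agrees with the real one until a stage beyond $N$ is needed, so $F$ is the event $\tau_p>N$.

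Whether $\tau_{i-1}=j$ is determined by $c$, $S$, the coins and the first $j$ stages. When it holds, these also determine the first $i-1$ rounds and the queries of round $i$. Condition on such an outcome. For $r\ge1$, the event $\tau_i-\tau_{i-1}\ge r$ requires some query to have no valid answer in $\cH_0$ or in $\cH_{j+1},\dots,\cH_{j+r-1}$. By~\eqref{eq:stage}, it has conditional probability at most $tq^{r-1}$. Since $q\le1/9$, the conditional expectation of $q^{-(\tau_i-\tau_{i-1})/2}$ is at most
\[
1+t\sum_{r\ge1}q^{r/2-1}\le3tq^{-1/2}\le t/q.
\]
It follows that $\E[q^{-\tau_p/2}]\le(t/q)^p$, which is at most $q^{-N/4}$ by the choice of $N$. Markov's inequality gives $\Pr[\tau_p>N]\le q^{N/4}$. This is at most $e^{-6N}$ for $s\ge120$, which proves Lemma~\ref{lem:F}.

We remark that if $N\le2^{d/4}$, one may take $\rho=1$ instead, because $2N(M+1)<2^{d-1}$ already rules out shattering. Theorem~\ref{thm:main} then holds with $\gamma^2$ in place of $\kappa_{36}$. This recovers the earlier bounds at all error levels.

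\section{Boosting at the Faster Rate}
This section proves Theorem~\ref{thm:upper}. Its notation is independent of Section~2. As in~\cite{KL}, we count only calls to the weak learner. The two correction factors in $\kappa_b$ have different causes, so we treat them separately. Let
\[
\kappa'=\min\big\{\gamma,\ \gamma^2m^{1/(1600\cdot2^d)}\big\},\qquad \kappa''=\gamma^{2-2/(5d)}.
\]
Then $\max\{\kappa',\kappa''\}\ge\kappa_{1/3200}$. This is clear if $\kappa'=\gamma$, and otherwise follows by taking the geometric mean. We need the following classical facts.

\begin{theorem}\label{thm:facts}
Let $\cH$ have VC-dimension at most $d$.
\begin{enumerate}
\item[(a)] \cite{Sauer} It induces at most $(n+1)^d$ labelings of any $n$ points, and at most $(en/d)^d$ if $n\ge d$.
\item[(b)] \cite{Assouad} Its dual class, consisting of the maps $h\mapsto h(x)$, has VC-dimension less than $2^{d+1}$.
\item[(c)] \cite{Haussler} For any distribution and $0<\eps\le1$, a subset of $\cH$ whose members pairwise disagree with probability more than $\eps$ has size at most $e(d+1)(2e/\eps)^d\le(30/\eps)^d$.
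\item[(d)] \cite{BEHW} If a class $\cF$ induces at most $\Pi$ labelings of any $2n$ points, then with probability at least $1-\delta$ over $n$ i.i.d.\ labeled samples, every consistent member of $\cF$ has error $O(\ln(2\Pi/\delta)/n)$.
\end{enumerate}
\end{theorem}

\paragraph{Algorithm.}
As in graph separation boosting~\cite{AGHM} and RankBoost~\cite{FISS}, we work with pairs. Let $\cE$ be the set of pairs $(x,y)$ of training points with $c(x)=1$ and $c(y)=-1$. If $\cE$ is empty, we output the consistent constant. Define
\[
\partial h(x,y)=\frac{h(x)-h(y)}2\in\{-1,0,1\}.
\]
For a distribution $P$ on $\cE$, write $P(u)$ for the expectation of $u$. Let $\bar P$ be the law of a random endpoint of a pair drawn from $P$, so that $\cor_{\bar P}(h)=P(\partial h)$. For a tuple $T$ of pairs, $P_T$ denotes its empirical distribution. With a large constant $C_1$, set
\[
\rho=\max\big\{\gamma^2,\ 120\,m^{-1/(400\cdot2^d)}\big\},\qquad k=\lceil C_1d/\kappa'\rceil.
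\]
For a finite set $G$ of hypotheses, define the compact convex set
\[
K(G)=\big\{P:\ |P(\partial h)|\le\gamma/2\ \text{ and }\ P(|\partial h|)\le\rho\ \text{ for all }h\in G\big\}.
\]

\medskip\noindent\textbf{Algorithm 1.} Start with $G=\emptyset$. While $K(G)\neq\emptyset$, perform the following round.
\begin{enumerate}
\item Let $P$ be the distribution of maximum entropy in $K(G)$.
\item If $t=1$, query $\bar P$. Otherwise draw $T_1,\dots,T_t\sim P^k$ independently and query $\bar P_{T_1},\dots,\bar P_{T_t}$.
\item Add all answers to $G$.
\end{enumerate}
When $K(G)$ is empty, output the classifier of Lemma~\ref{lem:out} below.

\medskip
The maximum entropy step is that of totally corrective boosting~\cite{WLR}. Querying subsamples in parallel comes from~\cite{LWY}, and analysing this by relative entropy comes from~\cite{CHL}. The new ingredient is the constraint $P(|\partial h|)\le\rho$. A hypothesis that separates many pairs violates it, which is progress. A hypothesis that separates few pairs has low variance, which permits both a longer step and a smaller subsample.

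\paragraph{Analysis.}
Theorem~\ref{thm:upper} rests on four lemmas, each under its assumptions on $d$, $\gamma$ and $m$. The last concerns a second algorithm, described in its proof. Call a class $\cF$ \emph{small} if it depends only on $\cH,d,\gamma,m,t$ and induces at most
\[
\exp\big(O(\gamma^{-4}\ln m\,(d\ln m+m^{1/200}))\big)
\]
labelings of any $2m$ points.

\begin{lemma}\label{lem:out}
If $K(G)=\emptyset$, then from $G$ and the labeled sample one can compute a classifier that is consistent with $S$ and lies in a small class.
\end{lemma}

\begin{lemma}\label{lem:seq}
For $t=1$, Algorithm 1 stops within $O(\ln m/\max\{\kappa',\kappa''\})$ rounds.
\end{lemma}

\begin{lemma}\label{lem:par}
For $t\ge\gamma^{-8}$, with probability at least $1-1/m$, Algorithm 1 stops within $O(1+d\ln m/(\kappa'\ln t))$ rounds.
\end{lemma}

\begin{lemma}\label{lem:elim}
Let $d<\ln(1/\gamma)$ and $t\ge\gamma^{-Cd}$. There is an algorithm with $O(1+d\ln m/(\kappa''\ln t))$ rounds of $t$ queries that, with probability at least $1-1/m$, outputs a classifier that is consistent with $S$ and lies in a small class.
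\end{lemma}

These give the round bound of Theorem~\ref{thm:upper}. If $\ln t\le8d$, use Lemma~\ref{lem:seq}. If $\ln t>8d$ and $d\ge\ln(1/\gamma)$, then $t\ge\gamma^{-8}$ and $\kappa''=O(\gamma^2)=O(\kappa')$, so Lemma~\ref{lem:par} suffices. In the remaining case $t\ge\gamma^{-Cd}$, and we take the better of Lemmas~\ref{lem:par} and~\ref{lem:elim}. An execution that exceeds its round bound is stopped and outputs a constant. We bound the error at the end of the section.

\begin{proof}[Proof of Lemma~\ref{lem:out}]
Consider the functions $\pm2\partial h/\gamma$ and $|\partial h|/\rho$ for $h\in G$. All are bounded by $\gamma^{-2}$ in absolute value. Since $K(G)$ is empty, every $P$ gives one of them expectation more than $1$. By the minimax theorem, some mixture of them is at least $1$ on every pair. Sampling from this mixture, Hoeffding's inequality and a union bound give $J=O(\gamma^{-4}\ln m)$ functions whose average exceeds $1/2$ on every pair.

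Let $h_1,\dots,h_J$ be the underlying hypotheses. Let $\sigma_j=\pm1$ if the $j$'th function is $\pm2\partial h_j/\gamma$, and $\sigma_j=0$ otherwise. Define
\[
f(x)=\frac1J\sum_j\sigma_jh_j(x),\qquad \dist(x,y)=\frac1J\,|\{j:h_j(x)\ne h_j(y)\}|.
\]
Then
\begin{equation}\label{eq:local}
\frac{f(x)-f(y)}{\gamma}+\frac{\dist(x,y)}{\rho}>\frac12\qquad\text{for all }(x,y)\in\cE.
\end{equation}
Choose a maximal set of \emph{centers} in $S$ with pairwise distances above $\rho/4$. If $\rho\ge4$ there is one center. Otherwise, parts (b) and (c) of Theorem~\ref{thm:facts} show that there are at most $(120/\rho)^{2^{d+1}}\le m^{1/200}$.

Partition $\cX$ into cells by nearest center, breaking ties by index. Two training points in one cell have distance at most $\rho/2$. By~\eqref{eq:local}, within each cell $f$ is larger on every positive training point than on every negative one. Thresholding $f$ separately in each cell thus gives a consistent classifier.

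This classifier is specified by $h_1,\dots,h_J$, the $\sigma_j$, and, for each cell, a center pattern in $\{-1,1\}^J$ and one of $2J+3$ thresholds. Classifiers of this form induce at most $(2m+1)^{dJ}\,3^J\,(2^J(2J+3))^{m^{1/200}}$ labelings of $2m$ points, so they form a small class.
\end{proof}

We measure the progress of Algorithm 1 by the maximum entropy in $K(G)$, in nats. It lies in $[0,2\ln m]$ and never increases. If $P$ is the maximizer, then the Pythagorean inequality for relative entropy~\cite{Csiszar} states that
\begin{equation}\label{eq:pyth}
H(P)-H(P')\ge\KL(P'\|P)\qquad\text{for all }P'\in K(G).
\end{equation}
The variational inequality $\KL(P'\|P)\ge-P'(u)-\ln P(e^{-u})$, together with $e^{-u}\le1-u+u^2$, gives
\begin{equation}\label{eq:dv}
\KL(P'\|P)\ge P(u)-P'(u)-P(u^2)\qquad\text{whenever }|u|\le1.
\end{equation}
Now add a hypothesis $h$ to $G$, and put $v=P(|\partial h|)$. Unless $K(G)$ becomes empty, the entropy drops by at least
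\begin{equation}\label{eq:drop}
\frac v{16}\quad\text{if }v\ge2\rho,\qquad\qquad \frac{\gamma^2}{16v}\quad\text{if }P(\partial h)\ge\gamma.
\end{equation}
These follow from~\eqref{eq:pyth} and~\eqref{eq:dv}, with $u=|\partial h|/4$ and $u=\gamma\,\partial h/(4v)$ respectively. In the second case $v\ge\gamma$, so $|u|\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Every answer has $v\ge P(\partial h)\ge2\gamma$. By~\eqref{eq:drop}, every round but the last lowers the entropy by at least $\min\{\gamma/8,\gamma^2/(32\rho)\}=\Omega(\kappa')$. This gives the bound $O(\ln m/\kappa')$.

For the other bound we use that many answers must be close to earlier answers. A similar effect speeds up the orthogonal greedy algorithm~\cite{SX}. Put $\eps=30\gamma^{2/(d+2)}$ and $B=\lfloor\gamma^{-2d/(d+2)}\rfloor$, so that $B\le\eps^2/\gamma^2$. Consider $2B$ consecutive rounds after which $K(G)$ is still nonempty. Let $P_0,\dots,P_{2B}$ be the successive maximizers, and let $h_j$ be the answer to $\bar P_j$. We claim that
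\[
H(P_0)-H(P_{2B})\ge\frac{B\gamma^2}{320\eps}.
\]
This holds if the drop is at least $\eps$. So by~\eqref{eq:pyth} we may assume $\KL(P_j\|P_0)\le\eps$ for all $j$.

Call $j$ a \emph{repeat} if $h_j$ disagrees with some $h_i$, $i<j$, with probability at most $\eps$ under $\bar P_0$. By Theorem~\ref{thm:facts}(c), or trivially if $\eps>1$, at most $B$ indices are not repeats. So there are at least $B$ repeats.

For a repeat $j$, let $A$ be the set of pairs with an endpoint on which $h_i\neq h_j$. Then $P_0(A)\le2\eps$, and~\eqref{eq:dv} with $u=-\mathbf 1_A$ gives $P_j(A)\le2P_0(A)+\eps\le5\eps$. Let $\lambda=\gamma/(80\eps)$ and $u=\lambda(\partial h_j-\partial h_i)$. Then $|u|\le2\lambda\mathbf 1_A\le1$, so $P_j(u^2)\le20\lambda^2\eps$. We have $P_j(\partial h_j)\ge2\gamma$, while $P_j(\partial h_i)$, $P_{j+1}(\partial h_i)$ and $P_{j+1}(\partial h_j)$ are at most $\gamma/2$ in absolute value. By~\eqref{eq:pyth} and~\eqref{eq:dv},
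\[
H(P_j)-H(P_{j+1})\ge\frac{\lambda\gamma}2-20\lambda^2\eps=\frac{\gamma^2}{320\eps}.
\]
This proves the claim. The number of rounds is therefore
\[
O(B+\eps\gamma^{-2}\ln m)=O(\gamma^{-2+2/(d+2)}\ln m)=O(\ln m/\kappa'').\qedhere
\]
\end{proof}

For the parallel case, call $T\in\cE^k$ \emph{faithful} to $P$ if every $h\in\cH$ with $P_T(\partial h)\ge2\gamma$ satisfies $P(\partial h)\ge\gamma$ or $P(|\partial h|)\ge2\rho$. Appendix~\ref{app:sample} proves the following.

\begin{lemma}\label{lem:faith}
For every $P$, a tuple $T\sim P^k$ is faithful to $P$ with probability at least $1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
Let $\Delta=\ln(t)/(8k)$. Say that a round \emph{succeeds} if it empties $K(G)$ or lowers the entropy by at least $\Delta$. Fix a round with initial maximizer $P$. Reveal its tuples one at a time, adding each answer to $G$.

As long as the round has not succeeded, the current maximizer $P'$ has $\KL(P'\|P)\le\Delta$ by~\eqref{eq:pyth}. Let $\mathcal T$ be the set of tuples faithful to $P'$. Lemma~\ref{lem:faith} and the data processing inequality give
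\[
k\Delta\ge\KL\big((P')^k\,\|\,P^k\big)\ge\frac12\ln\frac1{P^k(\mathcal T)}-\ln2.
\]
So the next tuple is faithful to $P'$ with conditional probability at least $t^{-1/4}/4$. If it is, then by~\eqref{eq:drop} and $\rho\ge\gamma^2$, its answer empties $K(G)$ or lowers the entropy by at least $\gamma^2/16$.

Since $t\ge\gamma^{-8}\ge2^{48}$, the number of faithful tuples needed for success is at most
\[
\lceil16\Delta/\gamma^2\rceil\le1+2t^{1/4}\ln t\le t^{3/4}/8.
\]
Comparing with a binomial variable of mean $t^{3/4}/4$, the Chernoff bound shows that the round fails with probability at most $\exp(-t^{3/4}/32)\le t^{-2}$.

After $r=\lfloor2\ln(m)/\Delta\rfloor+1$ successful rounds, $K(G)$ is empty. The probability that at least $r$ of the first $2r$ rounds fail is at most $4^rt^{-2r}\le t^{-r}\le1/m$. Finally, $2r=O(1+k\ln m/\ln t)$.
\end{proof}

The second algorithm starts from the idea in~\cite{KL} of querying all sparse distributions, but skips those that already have a valid answer. It needs sparser approximations than random sampling provides. For fixed $d$ these are due to Matou\v sek, Welzl and Wernisch~\cite{MWW}. Appendix~\ref{app:sparse} proves a version with explicit dependence on $d$.

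\begin{lemma}\label{lem:sparse}
There is a universal constant $C_2$ such that, for $\ell=\lceil C_2d/\kappa''\rceil$ and every finitely supported $D$, some distribution $D'$ on at most $\ell$ points of the support of $D$ satisfies $|\cor_D(h)-\cor_{D'}(h)|\le\gamma/2$ for all $h\in\cH$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $n=\lfloor\min\{m,t^{1/(4d)}\}\rfloor$. Since $d<1/\gamma$, taking $C$ large makes $n$ exceed any desired fixed power of $d/\gamma$. The algorithm keeps a weight on each training point, initially $1$, and works in phases.

In a phase, let $D$ be the normalized weights and draw $S'\sim D^n$. Let $\cQ$ be the set of distributions on $S'$ with at most $\ell$ atoms and with all masses multiples of $1/n$. Then $|\cQ|\le n^{3\ell}$. Call $Q\in\cQ$ \emph{open} if no hypothesis obtained so far is valid for it. For $r=\lceil8\ell\ln n/\ln t\rceil$ rounds, query $t$ independent uniformly random open distributions, if any remain.

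To analyse a round, group the open $Q$ by the restriction of $\cW(Q)$ to $S'$. There are at most $(n+1)^d\le\sqrt t$ groups, and querying one member of a group closes all its members. If the groups have relative sizes $\pi_i$, then the expected fraction that stays open is at most
\[
\sum_i\pi_i(1-\pi_i)^t\le\sqrt t\cdot\frac1t.
\]
After $r$ rounds, the expected number of open distributions is thus at most $n^{3\ell}t^{-r/2}\le1/n$.

Suppose none is open. Given any distribution on $S'$, apply Lemma~\ref{lem:sparse} and round the masses to obtain a member of $\cQ$. This changes correlations by at most $\gamma/2+\ell/n\le\gamma$. Hence every distribution on $S'$ has correlation at least $\gamma$ with some known hypothesis. By the minimax theorem and Hoeffding's inequality, a majority vote $f$ of $O(\gamma^{-2}\ln n)$ known hypotheses is correct on all of $S'$. By parts (a) and (d) of Theorem~\ref{thm:facts}, with probability at least $1-1/n$ every such vote has
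\[
\cL_D(f)=O(d\gamma^{-2}\ln^2(n)/n)\le n^{-1/2}.
\]

Call the phase \emph{successful} if it finds such an $f$ with $\cL_D(f)\le n^{-1/2}$. The algorithm can check this, and it happens with probability at least $1-2/n$. After a successful phase, multiply the weights of the points misclassified by $f$ by $n^{1/4}$, and all other weights by $n^{-1/4}$. This multiplies the total weight by at most $2n^{-1/4}\le n^{-1/8}$. After $r'=\lfloor8\ln m/\ln n\rfloor+1$ successful phases every weight is below $1$, so the majority of the $r'$ votes is consistent with $S$. We output it. It is a fixed function of $O(\gamma^{-2}\ln m)$ members of $\cH$, and hence lies in a small class.

We allow $2r'$ phases. These contain fewer than $r'$ successes with probability at most $4^{r'}(2/n)^{r'}\le n^{-r'/2}\le1/m$. Since $\ln m/\ln n=O(1+d\ln m/\ln t)$ and $d\le\ell$, the number of rounds is
\[
2r'r=O\Big(\frac{\ln m}{\ln n}+\frac{\ell\ln m}{\ln t}\Big)=O\Big(1+\frac{\ell\ln m}{\ln t}\Big).\qedhere
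\]
\end{proof}

\paragraph{Generalization Performance.}
In every case, with probability at least $1-1/m$ the output is consistent with $S$ and lies in a small class, which we may take to contain the two constants. Theorem~\ref{thm:facts}(d) with $\delta=1/m$ bounds the expected error by
\[
\frac2m+O\Big(\frac{\gamma^{-4}\ln m\,(d\ln m+m^{1/200})}{m}\Big).
\]
This is at most $m^{-0.99}$ when $m\ge(d/\gamma)^C$ and $C$ is large enough. Theorem~\ref{thm:upper} follows.

\section{Conclusion}
We gave a lower bound for parallel boosting that holds for all numbers of rounds and queries. Together with our algorithms, it shows that the progress per round moves from $\gamma^2$ to $\gamma$, under the control of the two quantities $\gamma^{-1/d}$ and $m^{1/2^d}$.

Two gaps remain. Between the extreme rates, our bounds have different constants $b$ in the exponents. For $d<\ln(1/\gamma)$ and $e^d<t<\gamma^{-Cd}$, they differ by a further factor of up to $O(\ln(1/\gamma))$. We also do not know how much of the speed-up survives if the learner must attain the optimal sample complexity.

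\begin{thebibliography}{99}
\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. \emph{STOC}, 2021; \emph{TheoretiCS}, 2023.
\bibitem{Assouad} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier}, 1983.
\bibitem{Beck} J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1981.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{Csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 1975.
\bibitem{CHL} A. da Cunha, M. M. H{\o}gsgaard and K. G. Larsen. Optimal parallelization of boosting. \emph{NeurIPS}, 2024. arXiv:2408.16653.
\bibitem{CLZ} A. da Cunha, K. G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
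\bibitem{Freund} Y. Freund. Boosting a weak learning algorithm by majority. \emph{Inform. and Comput.}, 1995.
\bibitem{FISS} Y. Freund, R. Iyer, R. Schapire and Y. Singer. An efficient boosting algorithm for combining preferences. \emph{JMLR}, 2003.
\bibitem{FS} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.
\bibitem{HS} S. Har-Peled and M. Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete Comput. Geom.}, 2011.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{KL} A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. \emph{ALT}, 2024. arXiv:2301.09627.
\bibitem{LLS} Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{JCSS}, 2001.
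\bibitem{LS} P. Long and R. Servedio. Algorithms and hardness results for parallel large margin learning. \emph{NIPS}, 2011.
\bibitem{LWY} X. Lyu, H. Wu and J. Yang. The cost of parallelizing boosting. \emph{SODA}, 2024. arXiv:2402.15145.
\bibitem{MWW} J. Matou\v sek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica}, 1993.
\bibitem{PT} A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.
\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 1972.
\bibitem{SX} J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WLR} M. Warmuth, J. Liao and G. R\"atsch. Totally corrective boosting algorithms that maximize the margin. \emph{ICML}, 2006.
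\end{thebibliography}

\appendix
\section{Sampling Pairs}\label{app:sample}
We use the theorem on relative approximations.

\begin{theorem}[\cite{LLS,HS}]\label{thm:rel}
There is a universal constant $a$ with the following property. Let $\mathcal R$ be a set system of VC-dimension at most $d'$, let $P$ be a distribution, and let $\nu,\eps,\delta\in(0,1/2]$. If $T$ consists of at least $a(d'\ln(1/\nu)+\ln(1/\delta))/(\eps^2\nu)$ independent samples from $P$, then with probability at least $1-\delta$,
\[
|P_T(A)-P(A)|\le\eps\max\{P(A),\nu\}\qquad\text{for all }A\in\mathcal R.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:faith}]
On any $n\ge d$ pairs, the functions $\partial h$ have at most $(2en/d)^d$ restrictions. Hence the sets $\{\partial h=1\}$, $\{\partial h=-1\}$ and $\{\partial h\ne0\}$ form a system of VC-dimension $O(d)$. Call $h$ \emph{idle} if $P(\partial h)<\gamma$ and $P(|\partial h|)<2\rho$. We must show that, with probability at least $1/2$, every idle $h$ has $P_T(\partial h)<2\gamma$.

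Suppose first that $\rho>\gamma^2$. Apply Theorem~\ref{thm:rel} with $\nu=\min\{1/2,\sqrt\rho\}\ge\gamma$, $\eps=\gamma/(5\nu)$ and $\delta=1/2$. The required sample size is
\[
O(d\gamma^{-2}\nu\ln(1/\nu))=O(d\gamma^{-2}\rho^{1/4})=O(d/\kappa'),
\]
which is at most $k$ for large $C_1$. For idle $h$, both sets $\{\partial h=\pm1\}$ have measure at most $\min\{1,2\rho\}\le2\nu$. So $P_T(\partial h)<\gamma+4\eps\nu<2\gamma$.

Suppose now that $\rho=\gamma^2$. Generate $T$ by drawing a tuple $T'$ of $n=k\lceil\gamma^{-2}\rceil$ pairs from $P$ and keeping $k$ random positions. Since $\gamma^2\le\kappa'\le\gamma$, we have $k\ge C_1d/\gamma$ and $C_1d\gamma^{-3}\le n\le4C_1d\gamma^{-4}$. Apply Theorem~\ref{thm:rel} to $T'$ with $\nu=\gamma^2$, $\eps=1/2$ and $\delta=1/4$. With probability at least $3/4$, every idle $h$ has $P_{T'}(|\partial h|)\le3\gamma^2$.

Fix such a $T'$, and let $j=\lceil2\gamma k\rceil$. For a given idle $h$, the probability that at least $j$ kept pairs have $\partial h\ne0$ is at most
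\[
\binom kj(3\gamma^2)^j\le(3e\gamma/2)^j\le\gamma^{j/2}\le\gamma^{C_1d}.
\]
The functions $\partial h$ have at most $(8eC_1\gamma^{-4})^d$ restrictions to $T'$. For large $C_1$, a union bound gives failure probability at most $1/4$.
\end{proof}

\section{Sparse Approximations}\label{app:sparse}
The proof uses Beck's partial coloring method~\cite{Beck}, in the spirit of~\cite{MWW}. We also need Dudley's inequality in the form of~\cite[Corollary 2.2.8]{VW}. Let $(X(h))_h$ be a finite family of random variables, and let $\mathsf d$ be a semimetric with $\Pr[|X(h)-X(h')|>y]\le2\exp(-y^2/(2\mathsf d(h,h')^2))$ for all $y>0$. Let $\mathsf P(z)$ be the largest size of a set with pairwise distances above $z$. Then
\[
\E\max_{\mathsf d(h,h')\le a}|X(h)-X(h')|=O\Big(\int_0^a\sqrt{\ln\mathsf P(z)}\,dz\Big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Suppose $D$ has $n>\ell$ atoms, so that $n$ exceeds a large constant. We show how to remove at least $n/16$ atoms while changing all correlations by $O(\xi_n)$, where $\xi_n=\sqrt d\,n^{-1/2-1/(8d)}$.

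Let $Y$ consist of the $r=\lceil n/2\rceil$ lightest atoms. Each has mass at most $2/n$. Let $\delta(h,h')$ be the fraction of $Y$ on which $h\ne h'$, and let $\eps=\min\{1,30r^{-1/(2d)}\}$. Choose a maximal $\mathcal N\subseteq\cH$ with pairwise distances $\delta$ above $\eps$. By Theorem~\ref{thm:facts}(c), $|\mathcal N|\le\sqrt r$.

For $\chi\in\{-1,1\}^Y$, define $X_\chi(h)=\sum_{x\in Y}\chi_xD(x)c(x)h(x)$. For uniformly random $\chi$, Hoeffding's inequality shows that Dudley's inequality applies with $\mathsf d=4\sqrt{\delta/n}$. Using Theorem~\ref{thm:facts}(c) again,
\[
\E\max_{\delta(h,h')\le\eps}|X_\chi(h)-X_\chi(h')|
=O\Big(\frac1{\sqrt n}\int_0^{\sqrt\eps}\sqrt{d\ln(30/z^2)}\,dz\Big)
=O\big(\eps^{1/4}\sqrt{d/n}\big)=O(\xi_n).
\]
By Markov's inequality, the maximum is $O(\xi_n)$ for at least $2^{r-1}$ vectors $\chi$. Classify these vectors by the values $\lfloor nX_\chi(h)\rfloor$ for $h\in\mathcal N\cup\{c\}$. There are at most $(2n+1)^{\sqrt r+1}$ classes, so for large $n$ some class has more than $2^re^{-r/8}$ members. A Hamming ball of radius $r/4$ has at most $2^re^{-r/8}$ members. The class thus contains $\chi,\chi'$ that differ in at least $r/4$ positions. Swapping them if necessary, $\chi_x=-1$ and $\chi'_x=1$ for at least $r/8\ge n/16$ points $x$.

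Multiply the mass of each $x\in Y$ by $1+(\chi_x-\chi'_x)/2\in\{0,1,2\}$. This removes at least $n/16$ atoms. The total mass changes by $|X_\chi(c)-X_{\chi'}(c)|/2\le1/n$. The correlation of $h\in\cH$ changes by $|X_\chi(h)-X_{\chi'}(h)|/2$. Comparing $h$ with a member of $\mathcal N$ within distance $\eps$ bounds this by $O(\xi_n)+1/n=O(\xi_n)$. Renormalizing adds $O(1/n)$.

Repeat until at most $\ell$ atoms remain. The errors are dominated by a geometric series with sum $O(\xi_\ell)$. Since $(2-\frac2{5d})(1+\frac1{4d})\ge2$, we have $\ell^{1+1/(4d)}\ge C_2d\gamma^{-2}$, and so $\xi_\ell\le\gamma/\sqrt{C_2}$. For large $C_2$ the total change is at most $\gamma/2$.
\end{proof}

\end{document}
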